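\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathcal{K}_{\infty}}
\newcommand{\II}{\mathcal{I}_d}

\begin{document}

\title[A Short Proof of the Small-Gain Theorem for Abstractions]{A Short Proof of the Small-Gain Theorem for Compositional Abstractions of Networks of Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a finite network of discrete-time control systems, each related to an abstraction by an alternating simulation function in max-form. Swikir and Zamani proved that, under a cyclic small-gain condition, these functions can be rescaled so that their maximum is an alternating simulation function for the network. We give a short, self-contained proof of this theorem. Each scaling function is an explicit finite sum of maximal path gains, namely the restriction to a coordinate axis of a nonlinear left eigenvector introduced by R\"uffer. A term-by-term comparison shows that all rescaled gains are strictly below the identity. The proof therefore needs neither a topological existence theorem nor a preliminary enlargement of the gains. A network of two nonlinear subsystems illustrates the construction.
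\end{abstract}

\maketitle

A finite abstraction replaces a control system by a finite model on which controllers can be synthesized algorithmically \cite{Tab09}. For a large network such a model is too expensive to build in one piece. One therefore abstracts the subsystems separately, and must then show that the local errors are not amplified as they circulate through the network.

The main theorem of Swikir and Zamani \cite[Theorem 2.4]{SZ18} gives this guarantee for general nonlinear gains. The error of subsystem $i$ is measured by an alternating simulation function $V_i$, and a gain $\gamma_{ij}$ bounds the effect of $V_j$ on the next value of $V_i$. If the gains compose to less than the identity around every cycle, then $\max_i\delta_i^{-1}\circ V_i$ is an alternating simulation function for the network, for suitable $\delta_i\in\KK$. The difficulty is to find functions $\delta_i$ satisfying the \emph{strict} inequalities
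\[
\gamma_{ij}\circ\delta_j<\delta_i\qquad\text{for all }i,j.
\]
In \cite{SZ18} their existence is quoted from \cite[Theorem 5.2]{DRW10}.

In this paper, we prove the whole theorem from the definitions. We take the inverses $q_i=\delta_i^{-1}$ as the unknowns. The inequalities become $q_i\circ\gamma_{ij}<q_j$, which are linear in $(q_1,\ldots,q_N)$ however nonlinear the gains are. Solutions can therefore be added. For each index $k$, the largest gains $p_{kj}$ of paths from $k$ to $j$ satisfy all the inequalities weakly, and satisfy those with $j=k$ strictly. Hence
\[
\delta_j^{-1}=p_{1j}+\cdots+p_{Nj}
\]
satisfies all of them strictly. One estimate of the internal inputs then finishes the proof. The construction of symbolic models for individual subsystems in \cite[Section 3]{SZ18} is a separate result, which we neither use nor reprove.

\medskip
\noindent\textbf{Related Work.}
The functions $\delta_i$ form what is called an $\Omega$-path. The construction of Dashkovskiy, R\"uffer, and Wirth \cite[Section 8]{DRW10} rests on the Knaster--Kuratowski--Mazurkiewicz theorem. It also covers aggregations other than the maximum and gives Lipschitz regularity, neither of which is needed here.

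For the maximum, the simplest earlier route known to us is that of Karafyllis and Jiang \cite{KJ11}, which in our notation sets $\delta_i=\max_k p_{ik}$; see also \cite[Theorem 3]{Ruf16}. This gives only $\gamma_{ij}\circ\delta_j\le\delta_i$, and equality can destroy the conclusion (see Section~\ref{s:case}). The usual remedy is to show first that all gains can be strictly enlarged without violating any cycle condition, and then to work with the enlarged gains; compare \cite{LHJ11,LHJ12,Kaw25}. We keep the path gains of \cite{KJ11} and the familiar device of deleting a cycle, but the enlargement step disappears. Another route applies the theorem for two subsystems repeatedly, as illustrated in the survey \cite[Section 3]{JL26}. We need no such induction.

The closest work is that of R\"uffer \cite[Theorem 2]{Ruf16}. He proves that $l(z)=\sum_k\max_jp_{kj}(z_j)$ decreases strictly under the gain operator, so the idea of obtaining strictness by summing nonlinear path gains is his. He uses $l$ itself as a Lyapunov function and notes that it is in general not max-separable, so it does not have the form required in \cite{SZ18}. For a max-separable function he turns to the construction of \cite{KJ11}. Our observation is that the restrictions of $l$ to the coordinate axes are already the required scalings. Once this is noticed, Lemma~\ref{lem} also follows from his theorem. We prove it directly, without the gain operator and the stability characterizations on which his proof relies. For linear gains, strict scalings built from sums of rows or columns of the matrix $(p_{kj})$ appear in the work of Sergeev, Schneider, and Butkovi\v{c} on max algebra \cite{SSB09}.

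\section{Notation and Preliminaries}

\subsection{Notation}
We write $[1;N]=\{1,\ldots,N\}$ and use the infinity norm $\|\cdot\|$ throughout. Thus a stacked vector $z=[z_1;\ldots;z_N]$ satisfies $\|z\|=\max_i\|z_i\|$. A maximum over the empty set is $0$.

The class $\KK$ consists of the increasing homeomorphisms of $\R_{\ge0}$, and $\II$ is the identity. This class is closed under inversion, composition, finite sums, and finite maxima. The inequality $\alpha<\beta$ means $\alpha(s)<\beta(s)$ for every $s>0$, and $\alpha\le\beta$ is read in the same way.

\subsection{Discrete-Time Control Systems}
We recall the setting of \cite{SZ18}, leaving out the sets of input signals, which play no role.

\begin{definition}
A \emph{control system} $\Sigma=(\mathbb X,\mathbb U,\mathbb W,f,\mathbb Y,h)$ has sets $\mathbb X,\mathbb U,\mathbb W,\mathbb Y$ of states, external inputs, internal inputs, and outputs, each contained in a finite-dimensional real space. It has a set-valued transition map $f:\mathbb X\times\mathbb U\times\mathbb W\rightrightarrows\mathbb X$ and an output map $h:\mathbb X\to\mathbb Y$. In state $x$ it emits $h(x)$, and under inputs $u,w$ it moves to some $x_d\in f(x,u,w)$.
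\end{definition}

The components of a second system $\hat\Sigma$, the abstraction, carry hats. They need not be finite.

\begin{definition}\label{def:asf}
Let $\hat{\mathbb W}\subseteq\mathbb W$ and $\hat{\mathbb Y}\subseteq\mathbb Y$. A map $V:\mathbb X\times\hat{\mathbb X}\to\R_{\ge0}$ is an \emph{alternating simulation function} from $\hat\Sigma$ to $\Sigma$ if there are $\alpha,\sigma,\rho_{int}\in\KK$ with $\sigma<\II$, $\rho_{ext}\in\KK\cup\{0\}$, and $\varepsilon\ge0$ with the following two properties. First, for all $x,\hat x$,
\begin{equation}\label{out}
\alpha(\|h(x)-\hat h(\hat x)\|)\le V(x,\hat x).
\end{equation}
Second, for all $x,\hat x,\hat u$ there is a $u$ such that, for all $w,\hat w$ and all $x_d\in f(x,u,w)$, some $\hat x_d\in\hat f(\hat x,\hat u,\hat w)$ satisfies
\begin{equation}\label{dec}
V(x_d,\hat x_d)\le\max\{\sigma(V(x,\hat x)),\ \rho_{int}(\|w-\hat w\|),\ \rho_{ext}(\|\hat u\|),\ \varepsilon\}.
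\end{equation}
For systems without internal inputs, $w$, $\hat w$, and the term with $\rho_{int}$ are omitted.
\end{definition}

\section{Compositionality Result}

\subsection{Interconnected Control Systems}
Let $\Sigma_i=(\mathbb X_i,\mathbb U_i,\mathbb W_i,f_i,\mathbb Y_i,h_i)$, $i\in[1;N]$, be control systems with
\[
\mathbb W_i=\prod_{j\ne i}\mathbb W_{ij},\qquad \mathbb Y_i=\prod_{j}\mathbb Y_{ij},\qquad h_i=[h_{i1};\ldots;h_{iN}].
\]
The block $h_{ii}$ is the external output of $\Sigma_i$. For $j\ne i$, the block $h_{ij}$ is sent to $\Sigma_j$.

\begin{definition}\label{def:int}
Let $\mathcal M=(\varpi_{ij})$ be a nonnegative $N\times N$ matrix with zero diagonal. For $i\ne j$, let $\vartheta_{ij}:\mathbb Y_{ji}\to\mathbb W_{ij}$ satisfy $\|\vartheta_{ij}(y)-y\|\le\varpi_{ij}$ for all $y$. The \emph{interconnection} $\mathcal I_{\mathcal M}(\Sigma_1,\ldots,\Sigma_N)$ has state set $\prod_i\mathbb X_i$, external input set $\prod_i\mathbb U_i$, output set $\prod_i\mathbb Y_{ii}$, and no internal input. Its maps are
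\[
f(x,u)=\prod_i f_i(x_i,u_i,w_i),\qquad h(x)=[h_{11}(x_1);\ldots;h_{NN}(x_N)],
\]
where $w_i$ has the blocks $w_{ij}=\vartheta_{ij}(h_{ji}(x_j))$, $j\ne i$.
\end{definition}

The grid quantizers of \cite[Definition 2.1]{SZ18} are maps of this kind. For the zero matrix $0_N$ one has $w_{ij}=h_{ji}(x_j)$.

We need one lemma. Let $\gamma_{ij}\in\KK$, $i,j\in[1;N]$, be given. A \emph{path from $k$ to $j$} is a sequence $\pi=(i_0,\ldots,i_r)$ of distinct indices with $r\ge0$, $i_0=k$, and $i_r=j$. Its gain is
\[
\gamma_\pi:=\gamma_{i_0i_1}\circ\cdots\circ\gamma_{i_{r-1}i_r},
\]
with $\gamma_\pi:=\II$ when $r=0$. The set of paths from $k$ to $j$ is finite and nonempty, so the functions
\begin{equation}\label{q}
p_{kj}:=\max\{\gamma_\pi:\pi\text{ is a path from $k$ to $j$}\},\qquad q_j:=\sum_{k=1}^Np_{kj}
\end{equation}
belong to $\KK$.

\begin{lemma}\label{lem}
Suppose that $\gamma_{ii}<\II$ for all $i$, and that
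\begin{equation}\label{sgc}
\gamma_{i_1i_2}\circ\cdots\circ\gamma_{i_{r-1}i_r}\circ\gamma_{i_ri_1}<\II
\quad\text{for all $r\ge2$ and all distinct }i_1,\ldots,i_r.
\end{equation}
Then
\begin{equation}\label{strict}
q_i\circ\gamma_{ij}<q_j\qquad\text{for all }i,j\in[1;N].
\end{equation}
\end{lemma}

\begin{proof}
Fix $i,j,k$ and a path $\pi=(i_0,\ldots,i_r)$ from $k$ to $i$. If $j$ is not on $\pi$, appending it gives a path from $k$ to $j$, so $\gamma_\pi\circ\gamma_{ij}\le p_{kj}$. If $j=i_m$, appending it closes a cycle, and the hypothesis gives
\[
\gamma_\pi\circ\gamma_{ij}
=\gamma_{(i_0,\ldots,i_m)}\circ\underbrace{\gamma_{(i_m,\ldots,i_r)}\circ\gamma_{i_ri_m}}_{<\,\II}
<\gamma_{(i_0,\ldots,i_m)}\le p_{kj}.
\]
When $k=j$, only the second case occurs. Taking the maximum over the finitely many paths $\pi$, we get
\begin{equation}\label{term}
p_{ki}\circ\gamma_{ij}\le p_{kj},\qquad\text{with strict inequality when }k=j.
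\end{equation}
Summing over $k$ gives \eqref{strict}.
\end{proof}

\subsection{Compositional Construction of Abstractions}
We can now prove the theorem of Swikir and Zamani.

\begin{theorem}\label{thm}
Let $N\ge1$, $\Sigma=\mathcal I_{0_N}(\Sigma_1,\ldots,\Sigma_N)$, and $\hat\Sigma=\mathcal I_{\hat{\mathcal M}}(\hat\Sigma_1,\ldots,\hat\Sigma_N)$, where $\hat{\mathcal M}=(\hat\varpi_{ij})$. For each $i$, let $V_i$ be an alternating simulation function from $\hat\Sigma_i$ to $\Sigma_i$, with data $\alpha_i,\sigma_i,\rho_{iint},\rho_{iext},\varepsilon_i$. Let $\lambda\in\KK\cup\{0\}$, let $\chi\in\KK$ satisfy $\chi-\II\in\KK$, and set
\begin{equation}\label{gains}
\gamma_{ii}:=\sigma_i,\qquad
\gamma_{ij}:=(\II+\lambda)\circ\rho_{iint}\circ\chi\circ\alpha_j^{-1}\quad(j\ne i).
\end{equation}
If these gains satisfy \eqref{sgc}, then, with $\delta_i:=q_i^{-1}\in\KK$ given by \eqref{q},
\[
\tilde V(x,\hat x):=\max_i\delta_i^{-1}(V_i(x_i,\hat x_i))
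\]
is an alternating simulation function from $\hat\Sigma$ to $\Sigma$.
\end{theorem}

This contains \cite[Theorem 2.4]{SZ18}. There $\lambda\in\KK$, and the inequality in \eqref{sgc} is assumed for all nonconstant tuples of length at most $N$, which include the tuples of distinct indices.

\begin{proof}
Fix $x,\hat x$ and put $v:=\tilde V(x,\hat x)$. For every $j$ we have $V_j(x_j,\hat x_j)\le\delta_j(v)$, and so, by \eqref{out},
\begin{equation}\label{a}
\|h_j(x_j)-\hat h_j(\hat x_j)\|\le a_j:=\alpha_j^{-1}(\delta_j(v)).
\end{equation}
Hence $\|h(x)-\hat h(\hat x)\|\le\max_ja_j$. This is \eqref{out} for $\tilde V$, with $\tilde\alpha:=(\max_j\alpha_j^{-1}\circ\delta_j)^{-1}$.

Let $w_i,\hat w_i$ be the internal inputs that Definition~\ref{def:int} assigns to $x,\hat x$. Define the constants
\[
b_i:=(\chi-\II)^{-1}\Big(\max_{j\ne i}\hat\varpi_{ij}\Big),\qquad
\phi_i:=\max\{\rho_{iint}(\chi(b_i)),\varepsilon_i\}.
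\]
For $j\ne i$ and $t:=\max\{a_j,b_i\}$, the triangle inequality and \eqref{a} give
\begin{equation}\label{w}
\|w_{ij}-\hat w_{ij}\|\le a_j+\hat\varpi_{ij}\le t+(\chi-\II)(t)=\max\{\chi(a_j),\chi(b_i)\}.
\end{equation}
Moreover, $\rho_{iint}(\chi(a_j))\le\gamma_{ij}(\delta_j(v))$ by \eqref{gains}.

Given $\hat u$, let $u_i$ be the input that Definition~\ref{def:asf} provides for $(x_i,\hat x_i,\hat u_i)$, and put $u:=[u_1;\ldots;u_N]$. Given $x_d\in f(x,u)$, let $\hat x_{di}\in\hat f_i(\hat x_i,\hat u_i,\hat w_i)$ be the successor that it provides for $(w_i,\hat w_i,x_{di})$. Then $\hat x_d:=[\hat x_{d1};\ldots;\hat x_{dN}]\in\hat f(\hat x,\hat u)$. Inserting \eqref{w} into \eqref{dec} yields
\[
V_i(x_{di},\hat x_{di})\le\max\Big\{\max_j\gamma_{ij}(\delta_j(v)),\ \rho_{iext}(\|\hat u\|),\ \phi_i\Big\},
\]
where the index $j=i$ accounts for the term with $\sigma_i$. Applying $q_i$ and maximizing over $i$, we obtain
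\[
\tilde V(x_d,\hat x_d)\le\max\{\tilde\sigma(v),\ \tilde\rho_{ext}(\|\hat u\|),\ \tilde\varepsilon\},
\]
where
\[
\tilde\sigma:=\max_{i,j}q_i\circ\gamma_{ij}\circ q_j^{-1},\qquad
\tilde\rho_{ext}:=\max_iq_i\circ\rho_{iext},\qquad
\tilde\varepsilon:=\max_iq_i(\phi_i).
\]
Here $\tilde\rho_{ext}\in\KK\cup\{0\}$ and $\tilde\sigma\in\KK$, and Lemma~\ref{lem} gives $\tilde\sigma<\II$.
\end{proof}

The componentwise choice of inputs and successors follows \cite{SZ18}. The step in \eqref{w} is the standard weak triangle inequality, as in \cite{JTP94} and \cite[Lemma 2.2]{SZ18}. The original proof first splits $\rho_{iint}(a+b)$ into a sum, at the cost of $\chi$, and then converts that sum into a maximum, at the cost of $\lambda$. Passing to a maximum before applying $\rho_{iint}$ takes one step, which is why $\lambda=0$ is allowed above.

\begin{remark}\label{rem:var}
The same proof gives both variants in \cite[Remark 2.5]{SZ18}. If $\hat{\mathcal M}=0_N$, then \eqref{w} holds with $\chi=\II$ and $b_i:=0$. Thus \eqref{sgc} is needed only for the gains $\gamma_{ij}=\rho_{iint}\circ\alpha_j^{-1}$, $j\ne i$.

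For general $\hat{\mathcal M}$, the proof is unchanged if $\chi$ depends on $i$. When the functions $\rho_{iint}$ are linear and $\mu\in\KK$, the choice $\lambda=0$ and $\chi_i=\II+\rho_{iint}^{-1}\circ\mu\circ\rho_{iint}$ gives the gains $\gamma_{ij}=(\II+\mu)\circ\rho_{iint}\circ\alpha_j^{-1}$.
\end{remark}

\begin{remark}
The sums \eqref{q} need not minimize the approximation error. However, the proof of Theorem~\ref{thm} works for any $q_i\in\KK$ satisfying \eqref{strict}, and our $\phi_i$ is at most the constant in \cite[(2.10)]{SZ18}. None of the error bounds obtained there from the compositional theorem is therefore lost. In particular, if all $\gamma_{ij}<\II$, one may take $q_i=\II$ and get $\tilde\varepsilon=\max_i\phi_i$, with no factor depending on $N$.

If \eqref{sgc} holds with $\lambda\in\KK$, the unused factor $\II+\lambda$ permits the further choice $q_j=\max_kp_{kj}$. By \eqref{term}, these functions satisfy $q_i\circ\gamma_{ij}\le q_j$. Removing $\II+\lambda$ from the gains makes this strict for $i\ne j$, and it is strict for $i=j$ because $\sigma_i<\II$. The proof then applies with $\lambda=0$.
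\end{remark}

\section{Case Study}\label{s:case}
For $N=2$, formula \eqref{q} reads $q_1=\II+\gamma_{21}$ and $q_2=\II+\gamma_{12}$. The content of Lemma~\ref{lem} is then the computation
\[
q_1\circ\gamma_{12}=\gamma_{12}+\gamma_{21}\circ\gamma_{12}<\gamma_{12}+\II=q_2
\]
and its mirror image. The following example shows why we add the path gains, and why the sums define $\delta_i^{-1}$ rather than $\delta_i$.

Take $\mathbb X_i=\mathbb W_i=\R_{\ge0}$, $\mathbb U_i=\{0\}$, $h_{ij}(x_i)=x_i$, and the deterministic transitions
\[
x_{d1}=\max\{x_1/2,\ w_1^2\},\qquad x_{d2}=\max\{x_2/2,\ \sqrt{w_2}/2\}.
\]
Let $\hat\Sigma_i$ be the restriction of $\Sigma_i$ to zero state and zero inputs, and let $\hat{\mathcal M}=0_2$. Then $V_i(x_i,0)=x_i$ is an alternating simulation function with $\alpha_i=\II$ and $\sigma_i(s)=s/2$. The gains of Remark~\ref{rem:var} are $\gamma_{12}(s)=s^2$ and $\gamma_{21}(s)=\sqrt s/2$. Their two compositions are $s/4$ and $s/2$, so \eqref{sgc} holds. Consequently,
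\[
\tilde V(x,0)=\max\{x_1+\sqrt{x_1}/2,\ x_2+x_2^2\}
\]
is an alternating simulation function for the network.

To test other scalings $\delta_1,\delta_2$, let $s\ge1$ and $x=[0;\delta_2(s)]$. Then $\max_i\delta_i^{-1}(x_i)=s$ and $x_{d1}=\delta_2(s)^2$.
\begin{itemize}
\item The choice $\delta_i=\max_kp_{ik}$, without enlarging the gains, gives $x_{d1}=s^2=\delta_1(s)$.
\item The choice $\delta_i=\sum_kp_{ik}$ gives $x_{d1}=(s+\sqrt s/2)^2>s+s^2=\delta_1(s)$.
\end{itemize}
In both cases $\max_i\delta_i^{-1}(x_{di})\ge s$ for arbitrarily large $s$. Thus \eqref{dec} fails for every $\tilde\sigma<\II$ and every $\tilde\varepsilon$.

\section{Conclusion}
We proved the compositional small-gain theorem of \cite{SZ18} for finite networks directly from the definitions, with explicit scaling functions. The inequalities for the inverse scalings are linear, so adding $N$ weak solutions given by path gains produces a strict one. This replaces the $\Omega$-path theorem used in the original proof and removes the enlargement step from the earlier elementary route.

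\end{document}
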